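# The Cost of Exact Least Squares in Factor-Driven Two-Regime Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Liao, Seo and Shin compute the least-squares estimator of a two-regime regression by mixed integer optimization. We determine what this costs and show that the cost can be avoided. We assume a fixed number $p$ of threshold parameters, i.i.d. observations with a regular design, and errors with a smooth sub-Gaussian density. The factors may be observed, or estimated by principal components from a Gaussian panel of $N=T^\kappa$ series, $\kappa\ge1$. Let the threshold effect have order $T^{-\varphi}$, $0\le\varphi\le1/2$. Among branch-and-bound trees that branch on regime indicators or threshold parameters and relax one observation at a time, the smallest has $T^{p(2\varphi+\chi)+o(1)}$ leaves. Here $\chi=(2-4\varphi-\kappa)_+/6$, and $\chi=0$ for observed factors. With no threshold effect, such trees are no smaller than complete enumeration, up to logarithms. In contrast, in all these cases a beam search returns the exact least-squares estimator, with probability approaching one, in $T(\log T)^{O(p)}$ operations.

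## 1 Introduction

Consider the regression

$$
y_t=x_t'\beta_0+x_t'\delta_0\,\iota_t+\varepsilon_t,\qquad t=1,\dots,T, \tag{1.1}
$$

where the regime $\iota_t\in\{0,1\}$ records the sign of a linear index of factors with $p$ free coefficients. Lee, Liao, Seo and Shin (2021; hereafter LLSS) estimate (1.1) by least squares, using principal components when the factors are latent. They write the problem as a mixed integer quadratic program (MIQP). They also propose a block coordinate descent whose main step is a mixed integer linear program (MILP). They prove that the MIQP has the correct optimum, but do not bound the work needed to reach it.

The problem belongs to the family of optimizations over half-spaces. These are NP-hard when the dimension is part of the input, and enumeration solves them in about $T^p$ operations (Johnson and Preparata, 1978). Mixed integer methods have been used for maximum score estimation (Florios and Skouras, 2008) and four-regime regression (Yan and Chen, 2024). Lauer (2018) branches on continuous parameters in switching regression. Matheny and Phillips (2021) approximate the best half-space at a cost whose exponent in the accuracy grows with dimension. Lower bounds for branch-and-bound go back to Jeroslow (1974); see also Dey, Dubey and Molinaro (2023) and Xu, Fattahi, Gómez and Küçükyavuz (2026). These results do not determine the cost on data generated by (1.1).

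Our first result does so. Let $|\delta_0|\asymp T^{-\varphi}$ and $N=T^\kappa$. Under the conditions of Section 2, the smallest branch-and-bound tree for the MIQP has

$$
T^{p(2\varphi+\chi)+o(1)}\ \text{leaves},\qquad \chi=\tfrac16(2-4\varphi-\kappa)_+ .
$$

The lower bound allows every branching rule on the indicators and threshold parameters, free fixing of implied indicators, and the tightest convex relaxation of each single observation. Branching on the regression coefficients as well can at best replace $2\varphi$ by $\varphi$. For $\varphi<1/2$, the latter exponent is exact for the MILP at the least-squares coefficients. The term $\chi$ becomes positive precisely on the boundary $\kappa=2-4\varphi$, where LLSS found a phase transition in the limiting distribution.

Second, we show that this cost belongs to the method and not to the estimator. A beam search over dyadic cubes finds the *exact* minimizer, with probability approaching one, in

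$$
T(\log T)^{O(p)}\ \text{operations}.
$$

It needs no knowledge of $\varphi$ or $N$, and it also works when $\delta_0=0$. This is optimal up to logarithms, since the data must be read. We know of no earlier exact method for this problem whose exponent in $T$ is free of $p$.

The key step is an isolation lemma: at every scale, only a few cubes contain nearly optimal points. It is a geometric relative of the isolation results of Mulmuley, Vazirani and Vazirani (1987) and Beier and Vöcking (2006). Comparing near-maxima with the location of the maximum by shifting the noise follows an idea of Molchan (1999). For one-dimensional Brownian motion, fast adaptive optimization is due to Calvin, Hefter and Herzwurm (2017) and Grill, Valko and Munos (2018). Our lower bound combines the familiar midpoint argument for convex relaxations with the cluster effect of Du and Kearfott (1994).

Section 2 sets up the problem. Section 3 treats branch-and-bound, Section 4 treats the beam search, and Section 5 concludes. Proofs are in the appendices.

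We write $|\cdot|$ for the Euclidean and spectral norms, and abbreviate "with probability approaching one" to w.p.a.1. Positive constants $c,C$ depend only on the dimensions and the constants in the assumptions. The distribution of the data may change with $T$.

## 2 The Least-Squares Problem

### 2.1 Estimator

Let $\tilde f_t\in\mathbb R^{p+1}$ be the observed or estimated factors supplied to the estimator. The first index coefficient is set to one, and $\gamma\in\Gamma=[-1,1]^p$ collects the others. With $\alpha=(\beta',\delta')'$, put

$$
I_t(\gamma)=1\{(1,\gamma')\tilde f_t>0\},\qquad Z_t(\gamma)=(x_t',\,x_t'I_t(\gamma))',
$$

$$
l_t(\alpha,\gamma)=(y_t-Z_t(\gamma)'\alpha)^2,\qquad \mathbb S(\alpha,\gamma)=\sum_t l_t(\alpha,\gamma).
$$

Let $\hat\alpha(\gamma)$ be the ordinary least-squares coefficient and $\mathbb S(\gamma)=\mathbb S(\hat\alpha(\gamma),\gamma)$. Let $\hat\gamma$ be any minimizer over $\Gamma$, and write $\hat\alpha=\hat\alpha(\hat\gamma)$ and $\widehat{\mathbb S}=\mathbb S(\hat\gamma)$.

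LLSS also restrict $\alpha$ to a compact box $\mathcal A$ and bound the share of each regime from below. We take the latter trimming bound to be a sufficiently small constant. By Lemmas A.1(i) and A.2, neither restriction then changes the optimum, w.p.a.1.

Their MIQP has a binary variable $d_t$ for $I_t(\gamma)$ and a vector $\ell_t$ for $\delta d_t$. It minimizes $\sum_t(y_t-x_t'\beta-x_t'\ell_t)^2$ under linear constraints. Apart from trimming, each constraint involves $(\alpha,\gamma)$ and at most one pair $(d_t,\ell_t)$. Their MILP fixes $\alpha$ and minimizes $\sum_t\{(1-d_t)l_t^0+d_tl_t^1\}$, where $l_t^0,l_t^1$ are the losses in the two regimes.

### 2.2 Regularity Conditions

Fix constants $M$, $C_0$ and $a\ge1$, and let $L=(\log T)^a$.

**Assumption 1.** The vectors $(x_t,f_t,\xi_t)$ are i.i.d., with $f_t=(f_{1t},z_t')'$ and $z_t\in\mathbb R^p$.

(i) The first element of $x_t$ is 1, $|x_t|\le C_0$, $\mathbb E|z_t|^2\le C_0$, and $\mathbb E[x_tx_t'1\{|z_t|\le M\}]\succeq C_0^{-1}I$.

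(ii) The conditional density of $f_{1t}$ given $(x_t,z_t)$ is at most $C_0$. It is at least $C_0^{-1}$ where $|z_t|\le M$ and $|f_{1t}|\le 2M\sqrt p+1$.

(iii) $\mathbb P(|z_t'b|\le\epsilon,\ |z_t|\le M)\le C_0\epsilon$ for all unit vectors $b$ and all $\epsilon>0$.

**Assumption 2.** (i) $\iota_t=1\{f_{1t}+z_t'\gamma_*+\sigma\xi_t>0\}$, with $\gamma_*\in[-\frac12,\frac12]^p$ and $0\le\sigma\le C_0T^{-1/2}$.

(ii) $\xi_t$ is independent of $(x_t,f_t)$, has median zero, and satisfies $\mathbb E|\xi_t|\le C_0$. Its density is at most $C_0$, and at least $C_0^{-1}$ on $[-1,1]$.

(iii) The fixed box $\mathcal A$ contains the ball of radius $C_0^{-1}$ around $\alpha_0$.

**Assumption 3.** For a random matrix $H$ converging in probability to the identity, $\max_t|\tilde f_t-Hf_t|\le L/T$ w.p.a.1.

**Assumption 4.** Given $\mathcal D=(H,\{x_t,f_t,\xi_t,\tilde f_t\}_{t\le T})$, the errors are independent with positive densities $q(\cdot\mid x_t,f_t)$. They have mean zero and satisfy $\mathbb E[\exp(\varepsilon_t^2/C_0)\mid\mathcal D]\le2$ and $|(\log q)''|\le C_0$.

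No lower bound is placed on $|\delta_0|$. The vector $z_t$ may contain a constant, and the errors may be heteroskedastic. Observed factors correspond to $\sigma=0$, $\tilde f_t=f_t$ and $a=1$.

**Remark 2.1 (Principal components).** Take the factor model of LLSS under their Assumptions 6 and 7, with $T=O(N)$. Let the factors $g_t$ and the idiosyncratic vectors be mutually independent, Gaussian and i.i.d. over time, and independent of $(x_t,\varepsilon_t)$. Proposition G.1 in the arXiv version of LLSS states that, for some $c_1>0$ and each $t$,

$$
\mathbb P\big(|\tilde f_t-H_T'(g_t+N^{-1/2}h_t)|>C(\log T)^{2/c_1}/T\big)=O(T^{-6}).
$$

Here $h_t$ is a normalized loading-weighted average of the idiosyncratic errors. With a sign convention, $H_T$ has an invertible limit $H_\infty$ (Bai, 2003).

Set $f_t=H_\infty'(g_t+N^{-1/2}h_t)$. Assumption 3 then holds for $a>2/c_1$. By joint normality, the true index is a linear function of $f_t$ plus independent normal noise of scale $\asymp N^{-1/2}$. This gives Assumption 2(i)–(ii) with $\sigma\asymp N^{-1/2}$, provided the normalized coefficients lie in the stated box.

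We will use the quantities

$$
\nu=T|\delta_0|^2+L,\qquad \Omega=\Big(1+\frac{\nu\sigma}{L}\Big)^{1/3},\qquad R=\frac{L\Omega^2}{\nu},\qquad \Delta=L\Omega .
$$

Up to logarithms, $R$ is the convergence rate found by LLSS, and $\Delta$ is the variation of the criterion at that scale.

## 3 The Cost of Branch-and-Bound

### 3.1 Certificates

For a convex set $P\subset\mathcal A\times\Gamma$, let $\mathrm{conv}_P\,l_t$ be the largest convex minorant of $l_t$ on $P$, and define

$$
\mathrm{LB}(P)=\inf_P\sum_t\mathrm{conv}_P\,l_t .
$$

This is the best bound obtainable by convexifying the observations separately. A *certificate* for $\mathcal X\subset\mathcal A\times\Gamma$ is a finite cover of $\mathcal X$ by convex sets with $\mathrm{LB}(P)\ge\widehat{\mathbb S}-\Delta$. It is *exact* if every bound is at least $\widehat{\mathbb S}$.

We allow a solver to branch on any $d_t$ or any linear inequality in $\gamma$. At each node it may add any convex constraint on $(\alpha,\gamma,d_t,\ell_t)$, for a single $t$, that all integer points of the node satisfy. This includes fixing implied indicators and recomputing the big-$M$ constants.

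**Proposition 3.1.** *Under Assumptions 1–4, the following holds w.p.a.1. If such a solver finishes the MIQP with absolute gap at most $\Delta$, its nonempty leaves form a certificate made of sets $\mathcal A\times P$. For the MILP at $\alpha$, they form a certificate made of sets $\{\alpha\}\times P$.*

### 3.2 Size of the Smallest Tree

Let

$$
Q_1=\Omega\,T/\nu,\qquad Q_2=\Omega\sqrt{T/\nu}.
$$

**Theorem 3.1.** *Let Assumptions 1–4 hold and fix $C_1\ge1$. The following hold w.p.a.1, with $c$ depending also on $C_1$.*

*(i) Every certificate for $\mathcal A\times\Gamma$ made of sets $\mathcal A\times P$ has at least $cQ_1^p$ members.*

*(ii) For every $\alpha$ with $|\alpha-\alpha_0|\le C_1\sqrt{L/T}$ and $|\delta|\ge C_1^{-1}\sqrt{\nu/T}$, every certificate for $\{\alpha\}\times\Gamma$ has at least $cQ_2^p$ members. In particular, so does every certificate for $\mathcal A\times\Gamma$.*

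The last statement permits arbitrary convex branching in $(\alpha,\gamma)$. Both exponents are attained.

**Theorem 3.2.** *Under Assumptions 1–4, the following hold w.p.a.1.*

*(i) The MIQP can be solved with zero gap by a tree with at most $CL^{3p+3}Q_1^p$ leaves.*

*(ii) If $T|\delta_0|^2/L\to\infty$, then $\hat\alpha$ meets the conditions of Theorem 3.1(ii) for some constant $C_1$. The MILP at $\hat\alpha$ can be solved with zero gap by a tree with at most $CL^{3p+3}Q_2^p$ leaves.*

*These trees branch on coordinates of $\gamma$ and on the $d_t$. They strengthen the relaxations only by fixing implied indicators.*

The two exponents have a simple source. An observation with an undecided regime lowers the MIQP bound by a constant and the MILP bound by about $|\delta_0|$. A misclassified observation raises the criterion by only about $|\delta_0|^2$ on average. Estimated factors reduce this evidence further near the boundary.

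### 3.3 Phase Transition

Let $|\delta_0|\asymp T^{-\varphi}$ with $0\le\varphi\le1/2$, and $\sigma\asymp T^{-\kappa/2}$ with $\kappa\ge1$. Then

$$
Q_1=T^{2\varphi+\chi+o(1)},\qquad Q_2=T^{\varphi+\chi+o(1)}.
$$

- **Observed factors, or $\kappa\ge2-4\varphi$.** The MIQP exponent is $2\varphi p$. For $\varphi<1/2$, the MILP exponent at $\hat\alpha$ is half of this.
- **Weak oracle phase, $\kappa<2-4\varphi$.** Both exponents increase by $p(2-4\varphi-\kappa)/6$. Even a fixed jump requires $T^{p/6+o(1)}$ leaves when $N\asymp T$.
- **No threshold effect.** When $\delta_0=0$, the MIQP needs at least $c(T/L)^p$ leaves, while there are only $O(T^p)$ regime patterns. This is the null hypothesis of the linearity test of LLSS.

The timing experiments of LLSS use observed factors and a fixed jump, the corner in which the exponent vanishes.

## 4 Exact Least Squares in Near-Linear Time

### 4.1 Beam Search

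Let $J$ be the largest integer with $2^{1-J}\ge L/T$. An observation *crosses* a set if $I_t$ is not constant on it.

> **Algorithm 1.** Set $B=\lceil L^{2p+2}\rceil$ and start with the cube $\Gamma$.
>
> 1. For $j=1,\dots,J$, split each retained cube into $2^p$ equal cubes. Evaluate $\mathbb S(\gamma)$ at their centers and retain the best $B$, or all of them if there are fewer.
> 2. In each final cube, list the observations that cross it and enumerate all regime patterns realized in the cube.
> 3. Return the best pattern, a value of $\gamma$ realizing it, and its least-squares coefficients.

**Theorem 4.1.** *Under Assumptions 1–4, w.p.a.1, Algorithm 1 returns an exact minimizer of $\mathbb S(\alpha,\gamma)$ and uses $O(TL^{2p+3})$ arithmetic operations.*

This is consistent with Theorem 3.1 because the algorithm supplies no deterministic proof of optimality. It relies on cancellation among the errors of undecided observations, which separate convex relaxations cannot use.

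### 4.2 Isolation of Near-Minimizers

Let $G(\gamma)=\{\mathbb S_{\rm lin}-\mathbb S(\gamma)\}^{1/2}$, where $\mathbb S_{\rm lin}$ is the residual sum of squares from regressing $y_t$ on $x_t$ alone.

**Proposition 4.1.** *Under Assumptions 1–4, the following holds w.p.a.1 for all $\epsilon>0$ simultaneously. The set $\{\gamma\in\Gamma:G(\gamma)\ge G(\hat\gamma)-\epsilon\}$ is covered by at most $L^{3/2}$ cubes of side at most $C(L\epsilon^2+L^2/T)$.*

To see why, suppose a cube contains a near-maximizer of $G$. A very small shift of the errors of observations near that boundary moves the maximizer close to the cube. The shift changes probabilities by only a constant factor. Since the maximizer can be close to only boundedly many cubes of a given size, the expected number of nearly optimal cubes is bounded.

## 5 Conclusions

For a fixed number of factors, the mixed integer approach has a polynomial cost whose degree grows with that number, with the weakness of the jump, and with factor estimation error. The estimator itself can be computed in near-linear time.

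The results have three limits. The lower bounds do not cover cuts that combine several observations, or tightening based on the incumbent's objective value. We assume independent observations, which excludes threshold autoregressions. Finally, the logarithmic factor in Theorem 4.1 is exponential in $p$, and we make no claim about speed at small sample sizes.

## Appendix A Technical Lemmas

Lemma A.1 collects all the empirical sums that we need, and Lemma A.2 describes the criterion at scales above $R$. Appendix B handles smaller scales. Appendix C treats the trees.

Define $\pi(\gamma)$ by requiring $(1,\pi(\gamma)')'$ to be proportional to $H'(1,\gamma')'$. W.p.a.1, the proportionality factor is close to one, and $\pi$ maps $\Gamma$ into $[-2,2]^p$ while changing distances by a factor of at most 2. Moreover, $\gamma_0=\pi^{-1}(\gamma_*)$ lies in $\Gamma$. Put

$$
e_t=y_t-Z_t(\gamma_0)'\alpha_0,\qquad \bar e_t=y_t-x_t'\beta_0-x_t'\delta_0/2,
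$$

$$
V(\gamma_1,\gamma_2)=\sum_tx_t\bar e_t\{I_t(\gamma_1)-I_t(\gamma_2)\}.
$$

**Lemma A.1.** *For some $c_0>0$, the following hold w.p.a.1, uniformly over points of $\Gamma$.*

*(i) The sum of $x_tx_t'$ over observations with $I_t\equiv0$ on $\Gamma$ is $\succeq cTI$. The same holds for those with $I_t\equiv1$.*

*(ii) The sum of $1+\varepsilon_t^2$ over observations crossing a set of diameter $r$ is at most $C(Tr+L)$.*

*(iii) If $|\gamma_1-\gamma_2|\ge CL/T$, then*

$$
\sum_tx_tx_t'\,1\{I_t(\gamma_1)\ne I_t(\gamma_2),\ |\bar e_t|\ge c_0\}\succeq cT|\gamma_1-\gamma_2|\,I .
$$

*(iv) $|\sum_tZ_t(\gamma)e_t|\le C\sqrt{TL}$.*

*(v) If $L/T\le r\le\rho$, $|\gamma_1-\gamma_2|\le r$, and both points are within $\rho$ of $\gamma_0$, then*

$$
|V(\gamma_1,\gamma_2)|\le C\sqrt{TLr}+CT|\delta_0|\,r\rho/(\rho+\sigma).
$$

*For $\rho=|\gamma-\gamma_0|$,*

$$
-\delta_0'V(\gamma,\gamma_0)\ge cT|\delta_0|^2\rho^2/(\rho+\sigma)-C|\delta_0|\sqrt{TL(\rho+L/T)} .
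$$

*(vi) There is a matrix $K_0\succeq cI$ with the following property. For each $\bar\gamma\in\Gamma$ and dyadic $\lambda\in[L^2/T,1]$, there are $\mathcal D$-measurable weights $w_t$ such that*

$$
\sum_tw_t^2\le CT\lambda,\qquad \Big|\sum_tw_tx_tx_t'\Big|\le CT\lambda L^{-1/2},
$$

*and $\widehat K(\gamma)=(T\lambda)^{-1}\sum_tw_tx_tx_t'I_t(\gamma)$ satisfies*

$$
|\widehat K(\gamma)-K_0|\le C\Big(\frac{|\gamma-\bar\gamma|}{\lambda}+L^{-1/2}\Big),\qquad
|\widehat K(\gamma)|\le C\Big(\frac{\lambda}{|\gamma-\bar\gamma|}+L^{-1/2}\Big).
$$

*The events in (i) and (vi) depend only on $\mathcal D$.*

*Proof. Step 1: concentration on a grid.* Let $\mathcal N$ consist of $\gamma_*$ and a grid of mesh $1/T$ in $[-2,2]^p$. Write $I_t^0(g)=1\{f_{1t}+z_t'g>0\}$.

Suppose $W_t$ is a function of $(x_t,f_t,\xi_t,\varepsilon_t)$ with $\mathbb E[e^{|W_t|/C}\mid x_t,f_t]\le2$. Suppose $J_t\in\{0,\pm1\}$ is a function of $f_t$ that is nonzero with probability at most $r$. Bernstein's inequality gives

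$$
\Big|\sum_t(W_tJ_t-\mathbb EW_tJ_t)\Big|\le C\big(\sqrt{Tr\log T}+\log T\big) \tag{A.1}
$$

outside an event of probability $T^{-A}$, for any fixed $A$. We use (A.1) for polynomially many choices, indexed by points of $\mathcal N$ and dyadic scales. All of them therefore hold together w.p.a.1.

Define $\mathcal B(g,r)=\{t:|f_{1t}+z_t'g|\le r(1+|z_t|)\}$. Each $t$ belongs to this set with probability at most $Cr$. Hence

$$
\sum_{t\in\mathcal B(g,r)}(1+\varepsilon_t^2)\le C(Tr+\log T)\qquad(g\in\mathcal N,\ r>0).
$$

*Step 2: reduction to the grid.* Let $[\gamma]$ be the point of $\mathcal N$ nearest to $\pi(\gamma)$. If $|\gamma_1-\gamma|\le r$ and $I_t(\gamma_1)\ne I_t^0([\gamma])$, Assumption 3 puts $t$ in $\mathcal B([\gamma],C(r+L/T))$. This proves (ii).

Taking $r=0$ shows that replacing $I_t(\gamma)$ by $I_t^0([\gamma])$ changes each sum in the lemma by at most $CL$. Rounding changes distances by $O(1/T)$. These errors are absorbed in the stated bounds, so it remains to compute expectations at grid points.

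*Step 3: parts (i), (iii) and (iv).* For (i), use the observations with $|z_t|\le M$ and $\pm f_{1t}\in[2M\sqrt p+\frac12,\,2M\sqrt p+1]$.

Given $(x_t,z_t)$, the probability that $I_t^0(g_1)\ne I_t^0(g_2)$ is at most $C|z_t||g_1-g_2|$. It is at least $c|z_t'(g_1-g_2)|$ when $|z_t|\le M$. Assumption 1(i) and (iii) give

$$
\mathbb E\big[x_tx_t'1\{|z_t|\le M,\ |z_t'b|\ge c\}\big]\succeq cI\qquad(|b|=1). \tag{A.2}
$$

With $\psi=(\log q)'$, Assumption 4 gives

$$
q(\varepsilon+s)\ge q(\varepsilon)\exp\{s\psi(\varepsilon)-C_0s^2/2\}. \tag{A.3}
$$

Integrating over $s$ shows that $q$ is bounded. Thus $\mathbb P(|\bar e_t|\ge c_0\mid x_t,f_t)\ge1/2$ for small $c_0$, and (iii) follows from (A.1) and (A.2).

For (iv), we have $\mathbb P(\iota_t\ne I_t^0(\gamma_*))\le C\sigma$. The expectation of the sum is therefore at most $CT\sigma\le C\sqrt T$ in norm.

*Step 4: part (v).* Let $u_t=f_{1t}+z_t'\gamma_*$. Then $\mathbb E[\bar e_t\mid x_t,f_t]=x_t'\delta_0\,m(u_t)$, where $m(u)=\mathbb P(u+\sigma\xi_t>0)-\frac12$. This function has the sign of $u$, and $|m(u)|\asymp|u|/(|u|+\sigma)$.

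If $t$ separates two grid points within $C\rho$ of $\gamma_*$, then $|u_t|\le C|z_t|\rho$. Hence $|m(u_t)|\le C(1+|z_t|)\rho/(\rho+\sigma)$. Since $\mathbb E|z_t|^2\le C_0$, the first bound follows.

For the second, $I_t^0(g)-I_t^0(\gamma_*)$ is either zero or opposite in sign to $u_t$. Integrate over $u_t$, using $\int_0^su/(u+\sigma)\,du\ge s^2/\{2(s+\sigma)\}$ with $s=|z_t'(g-\gamma_*)|$. Then apply (A.2).

*Step 5: part (vi).* Let $\bar u_t=f_{1t}+z_t'[\bar\gamma]$. Let $p_t$ be the conditional density in Assumption 1(ii), evaluated at the observation. Set

$$
w_t=\operatorname{sgn}(\bar u_t)\,1\{|\bar u_t|\le\lambda,\ |z_t|\le M\}/p_t .
$$

These weights are bounded and are nonzero with probability at most $C\lambda$. Integrating over $\bar u_t$ gives $\mathbb E[w_t\mid x_t,z_t]=0$ and

$$
\mathbb E[w_tx_tx_t'I_t^0(g)]=\lambda K\Big(\frac{g-[\bar\gamma]}{\lambda}\Big),\qquad
K(h)=\mathbb E\big[x_tx_t'1\{|z_t|\le M\}(1-|z_t'h|)_+\big].
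$$

Put $K_0=K(0)$. We have $|K(h)-K_0|\le C|h|$, and Assumption 1(iii) gives $|K(h)|\le C\min(1,1/|h|)$. Since $T\lambda\ge L^2$, the errors from Steps 1 and 2 are at most $CT\lambda L^{-1/2}$. Only counts of observations are needed here, so the event depends only on $\mathcal D$. ∎

By (i), the eigenvalues of $\sum_tZ_t(\gamma)Z_t(\gamma)'$ lie in $[cT,CT]$. We will also use the identity

$$
\mathbb S(\alpha,\gamma_1)-\mathbb S(\alpha,\gamma_2)=-2\delta'\sum_tx_t\big(y_t-x_t'\beta-\tfrac12x_t'\delta\big)\{I_t(\gamma_1)-I_t(\gamma_2)\}. \tag{A.4}
$$

Let $D(r)=\nu r^2/(r+\sigma)$. Then $D(r)/r$ is nondecreasing, $D(2r)\le4D(r)$, and

$$
\Delta/2\le D(R)\le\Delta=\sqrt{\nu LR},\qquad R\ge cL/T,\qquad \nu R^2\le CL. \tag{A.5}
$$

The first relation follows from $D(R)=L\Omega^4/(\Omega^3+\Omega^2-1)$. The others use $L\le\nu\le CT$ and $\sigma\le C\nu^{-1/2}$, which give $\Omega^3\le C\sqrt{\nu/L}$.

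**Lemma A.2.** *Let $\mathbb S_0=\mathbb S(\alpha_0,\gamma_0)$. W.p.a.1, for all $\gamma\in\Gamma$ and $\rho=|\gamma-\gamma_0|$,*

$$
cD(\rho)-C\Delta\le\mathbb S(\gamma)-\mathbb S_0\le C\{D(\rho)+\Delta\},\qquad
|\hat\alpha(\gamma)-\alpha_0|\le C\big(\sqrt{L/T}+|\delta_0|\rho\big).
$$

*Consequently, $|\hat\gamma-\gamma_0|\le CR$, $|\hat\alpha-\alpha_0|\le C\sqrt{L/T}$, and $\mathbb S_0-C\Delta\le\widehat{\mathbb S}\le\mathbb S_0$.*

*Proof.* By (A.5), $\sqrt{\nu L\rho}\le\eta D(\rho)+C_\eta\Delta$ for every $\eta>0$. Replacing $T|\delta_0|^2$ by $\nu$ in the drift costs at most $CL\le C\Delta$. Thus (A.4) and Lemma A.1(v) give the two stated bounds with $\mathbb S(\alpha_0,\gamma)$ in place of $\mathbb S(\gamma)$. This proves the upper bound.

Lemma A.1(ii) and (iv) give

$$
\Big|\sum_tZ_t(\gamma)\{y_t-Z_t(\gamma)'\alpha_0\}\Big|\le C\big(\sqrt{TL}+T|\delta_0|\rho\big).
$$

This proves the bound on $\hat\alpha(\gamma)$ and shows that $\mathbb S(\alpha_0,\gamma)-\mathbb S(\gamma)\le C(L+\nu\rho^2)$. Since $\nu\rho^2=(\rho+\sigma)D(\rho)$, the lower bound follows for $\rho\le\rho_0$, where $\rho_0$ is a small constant.

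For $\rho>\rho_0$, take any $\alpha$. Put $b_t=Z_t(\gamma)'\alpha-Z_t(\gamma_0)'\alpha_0$ and $\theta=|\alpha-\alpha_0|+|\delta_0|$. Lemma A.1(i) gives $\sum b_t^2\ge cT|\alpha-\alpha_0|^2$. On observations separating $\gamma$ and $\gamma_0$, we have $b_t=\pm x_t'\delta_0+O(|\alpha-\alpha_0|)$. Part (iii) therefore improves the bound to $\sum b_t^2\ge cT\theta^2$. Part (iv) gives $|\sum e_tb_t|\le C\theta\sqrt{TL}$. Hence

$$
\mathbb S(\alpha,\gamma)-\mathbb S_0=\sum_tb_t^2-2\sum_te_tb_t\ge c\nu-CL\ge cD(\rho)-C\Delta .
$$

The consequences follow from $\widehat{\mathbb S}\le\mathbb S_0$ and (A.5). ∎

## Appendix B Proofs for Section 4

Let $X$ and $X_\gamma$ have rows $x_t'$ and $x_t'I_t(\gamma)$, and let $M_X$ project off the columns of $X$. Put $U_\gamma(y)=X_\gamma'M_Xy$ and $\Sigma_\gamma=X_\gamma'M_XX_\gamma$. The eigenvalues of $\Sigma_\gamma$ lie in $[cT,CT]$, and

$$
G(\gamma)=G(\gamma;y)=|\Sigma_\gamma^{-1/2}U_\gamma(y)|=|\Sigma_\gamma^{1/2}\hat\delta(\gamma)| .
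$$

In particular,

$$
G(\hat\gamma)-G(\gamma)\le\frac{\mathbb S(\gamma)-\widehat{\mathbb S}}{G(\hat\gamma)}\le C\,\frac{\mathbb S(\gamma)-\widehat{\mathbb S}}{\sqrt T\,|\hat\delta|}. \tag{B.1}
$$

If $\hat\delta=0$, then $G\equiv0$ and the left side vanishes.

### B.1 Proof of Proposition 4.1

Condition on $\mathcal D$, on the event where Lemma A.1(i) and (vi) hold.

*Step 1: small shifts of the errors.* Let $v\in\mathbb R^T$ be fixed with $|v|^2\le\{2C_0(p+1)\log T\}^{-1}$. We claim that, for every Borel set $E$ and large $T$,

$$
\mathbb P(y+v\in E)\le3\,\mathbb P(y\in E)+T^{-p-1}. \tag{B.2}
$$

Let $\psi_t$ be the score of $\varepsilon_t$. Integrating (A.3) over $\varepsilon$ gives $\mathbb Ee^{s\psi_t}\le e^{C_0s^2/2}$. Hence $\mathbb P(\sum v_t\psi_t<-1)\le\exp\{-1/(2C_0|v|^2)\}\le T^{-p-1}$. A change of variables and (A.3) also give

$$
\mathbb P(y\in E)\ge\mathbb E\Big[1\{y+v\in E\}\exp\Big(\sum_tv_t\psi_t-C_0|v|^2/2\Big)\Big].
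$$

Restricting the expectation to $\sum v_t\psi_t\ge-1$ proves (B.2).

*Step 2: a shift that favors one cube.* Let $k$ be a large constant power of two. Take a dyadic cube with center $\bar\gamma$ and side $r\in[L^2/T,1/k]$. Set $\lambda=kr$ and take the weights from Lemma A.1(vi). For each signed coordinate vector $b$, define

$$
v_t^b=c_1(T\lambda L)^{-1/2}\,w_t\,x_t'b,\qquad \theta=c_1\sqrt{\lambda/L}.
$$

For small $c_1$, the vector $v^b$ meets the condition of Step 1. Moreover,

$$
U_\gamma(v^b)=X_\gamma'v^b-X_\gamma'X(X'X)^{-1}X'v^b=\theta\sqrt T\,\{\widehat K(\gamma)b+O(L^{-1/2})\}.
$$

For $\gamma$ in the cube, $\widehat K(\gamma)=K_0+O(k^{-1}+L^{-1/2})$. Choose a unit vector $\zeta$ with $G(\gamma;y)=\zeta'\Sigma_\gamma^{-1/2}U_\gamma(y)$. The row vector $\zeta'\Sigma_\gamma^{-1/2}K_0$ has norm at least $cT^{-1/2}$. So there is $c_2>0$, independent of $k$, such that for large $k$ and $T$ some choice of $b$ gives

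$$
G(\gamma;y+v^b)\ge G(\gamma;y)+3c_2\theta .
$$

If instead $|\gamma-\bar\gamma|\ge k\lambda$, then $\widehat K(\gamma)=O(k^{-1}+L^{-1/2})$. For large $k$ and $T$, every $b$ then gives

$$
G(\gamma;y+v^b)\le G(\gamma;y)+c_2\theta .
$$

*Step 3: counting.* Call the cube *good* if it contains a point with $G\ge G(\hat\gamma)-c_2\theta$. Let $E_{\bar\gamma}$ be the set of response vectors for which every maximizer of $G$ is within $k\lambda$ of $\bar\gamma$.

By Step 2, goodness implies $y+v^b\in E_{\bar\gamma}$ for some $b$. There are boundedly many choices of $b$, so (B.2) gives

$$
\mathbb P(\text{the cube is good})\le C\,\mathbb P(y\in E_{\bar\gamma})+CT^{-p-1}.
$$

Each $y$ belongs to $E_{\bar\gamma}$ for at most $(Ck^2)^p$ cubes of side $r$, and there are at most $T^p$ such cubes. The expected number of good cubes of side $r$ is therefore at most $C$.

There are $O(\log T)$ scales. By Markov's inequality, the total number of good cubes is at most $L^{3/2}$ w.p.a.1. Given $\epsilon$, use the smallest admissible $r$ with $c_2\theta\ge\epsilon$. If there is none, then $L\epsilon^2\ge c$ and the single cube $\Gamma$ suffices. ∎

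### B.2 Proof of Theorem 4.1

Fix a nested sequence of dyadic cubes containing $\hat\gamma$. Consider its member of side $r\ge L/T$, with center $\bar\gamma$. We show that at most $B$ centers at this level have a criterion no larger than $\mathbb S(\bar\gamma)$. By induction, the whole sequence is then retained.

*Case $r>R$.* Lemma A.2 gives $|\bar\gamma-\gamma_0|\le Cr$ and $\mathbb S(\bar\gamma)-\mathbb S_0\le CD(r)$. Any competing center $\gamma$ satisfies $D(|\gamma-\gamma_0|)\le CD(r)$, and hence $|\gamma-\gamma_0|\le Cr$. There are at most $C$ such centers.

*Case $r\le R$.* We have $\mathbb S(\bar\gamma)\le\mathbb S(\hat\alpha,\bar\gamma)$. By (A.4), Lemma A.1(ii) and (v), and Lemma A.2,

$$
\mathbb S(\bar\gamma)-\widehat{\mathbb S}
\le C|\hat\delta|\Big(\sqrt{TLr}+\frac{T|\delta_0|\,rR}{R+\sigma}+Tr|\hat\alpha-\alpha_0|\Big)
\le C|\hat\delta|\sqrt{TLr}.
$$

For the middle term, we used (A.5) to write

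$$
\frac{T|\delta_0|\,rR}{R+\sigma}\le\sqrt{\frac T\nu}\,\frac{rD(R)}{R}\le r\sqrt{\frac{TL}{R}}\le\sqrt{TLr}.
$$

By (B.1), every competing center satisfies $G\ge G(\hat\gamma)-C\sqrt{Lr}$. Proposition 4.1 places these centers in $L^{3/2}$ cubes of side at most $CL^2r$. Their number is at most $CL^{2p+3/2}\le B$.

Thus Step 2 of the algorithm lists the pattern of $\hat\gamma$, and the output is exact.

Step 1 makes $O(B\log T)$ evaluations, each costing $O(T)$. By Lemma A.1(ii), at most $CL$ observations cross a final cube, so it contains $O(L^p)$ patterns. These can be listed by adding one half-space at a time and testing feasibility by linear programming. After one $O(T)$ pass to accumulate the other observations, this takes a number of operations polynomial in $L$ per cube. The total is $O(TL^{2p+3})$. ∎

## Appendix C Proofs for Section 3

### C.1 Proof of Proposition 3.1

The branching decisions leading to a node define a convex set $P\subset\Gamma$, and the leaves cover $\Gamma$. Fix $(\alpha,\gamma)\in\mathcal A\times P$. For each $t$, write this point as a convex combination of points of $\mathcal A\times P$. Give $(d_t,\ell_t)$ the same combination of the corresponding values of $(I_t,\delta I_t)$.

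Every single-observation constraint holds by convexity. The trimming constraint holds by Lemma A.1(i), because $d_t$ keeps its value whenever $I_t$ is constant on $\Gamma$. By Jensen's inequality, the $t$-th objective term is at most the chosen combination of losses.

Taking infima shows that the relaxation at the node has value at most $\mathrm{LB}(\mathcal A\times P)$. A closed leaf has relaxation value at least $\widehat{\mathbb S}-\Delta$. The argument for the MILP is the same with $\alpha$ fixed. ∎

### C.2 Proof of Theorem 3.1

Let $\mathcal K=\{\gamma\in\Gamma:|\gamma-\gamma_0|\le R\}$. It is convex and has volume at least $cR^p$. For $\gamma\in\mathcal K$ and $|\alpha-\alpha_0|\le C_1\sqrt{L/T}$, Lemma A.2 and (A.5) give

$$
\mathbb S(\alpha,\gamma)\le\mathbb S(\gamma)+CT|\alpha-\hat\alpha(\gamma)|^2\le\widehat{\mathbb S}+C\Delta. \tag{C.1}
$$

Take $\gamma_1,\gamma_2\in\mathcal K$ at distance $r\ge CL/T$, with midpoint $\bar\gamma$. Let $\mathcal T$ be the set of observations separating them. For $t\notin\mathcal T$, the indicator is the same at all three points.

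*Part (i).* Suppose both points lie in $P$, where $\mathcal A\times P$ belongs to the certificate. Let $h$ have entry $1$ in the intercept coordinate of $\beta$, entry $-2$ in that of $\delta$, and zeros elsewhere.

For $t\in\mathcal T$, label the points so that $I_t(\gamma_1)=0$. The pairs $(\alpha_0+sh,\gamma_1)$ and $(\alpha_0-sh,\gamma_2)$ have midpoint $(\alpha_0,\bar\gamma)$. Both raise the fitted value for observation $t$ by $s$. Their average loss is

$$
\tfrac12\{l_t(\alpha_0,\gamma_1)+l_t(\alpha_0,\gamma_2)\}-2s\bar e_t+s^2 .
$$

Let $s_0=\min\{c_0,1/(3C_0)\}$. Choose $s=s_0\operatorname{sgn}(\bar e_t)$ when $|\bar e_t|\ge c_0$, and $s=0$ otherwise. Both coefficient vectors lie in $\mathcal A$. Summing and using Lemma A.1(iii) and (C.1), we obtain

$$
\mathrm{LB}(\mathcal A\times P)\le\tfrac12\{\mathbb S(\alpha_0,\gamma_1)+\mathbb S(\alpha_0,\gamma_2)\}-cTr\le\widehat{\mathbb S}+C\Delta-cTr .
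$$

Therefore $P\cap\mathcal K$ has diameter at most $C\Delta/T$. Covering $\mathcal K$ takes at least $c(TR/\Delta)^p=cQ_1^p$ such sets.

*Part (ii).* Suppose a member $P$ of the certificate contains $(\alpha,\gamma_1)$ and $(\alpha,\gamma_2)$. At $(\alpha,\bar\gamma)$, the function $\mathrm{conv}_P\,l_t$ is at most the smaller of $l_t(\alpha,\bar\gamma)$ and the average of the two endpoint losses. For $t\in\mathcal T$, these two numbers differ by $|l_t^1-l_t^0|/2$. Hence

$$
\mathrm{LB}(P)\le\tfrac12\mathbb S(\alpha,\bar\gamma)+\tfrac14\{\mathbb S(\alpha,\gamma_1)+\mathbb S(\alpha,\gamma_2)\}-\tfrac14\sum_{t\in\mathcal T}|l_t^1-l_t^0| .
$$

When $|\bar e_t|\ge c_0$,

$$
|l_t^1-l_t^0|=2|x_t'\delta|\,\big|\bar e_t+O(\sqrt{L/T})\big|\ge c\,(x_t'\delta)^2/|\delta| .
$$

Lemma A.1(iii) and (C.1) now give $\mathrm{LB}(P)\le\widehat{\mathbb S}+C\Delta-c\sqrt{T\nu}\,r$. So each member meets $\{\alpha\}\times\mathcal K$ in a set of diameter at most $C\Delta/\sqrt{T\nu}$. At least $c(R\sqrt{T\nu}/\Delta)^p=cQ_2^p$ members are needed.

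Finally, an admissible $\alpha$ always exists. Keep $\beta_0$ and lengthen $\delta_0$ by $\sqrt{L/T}$, in any direction if $\delta_0=0$. ∎

### C.3 Proof of Theorem 3.2

Put $\vartheta=1$ for the MIQP and $\vartheta=\sqrt{\nu/T}$ for the MILP. Let $Q=\vartheta TR/\Delta$, which equals $Q_1$ or $Q_2$ respectively. Note that $Q\ge c$.

Subdivide dyadic cubes down to level $J$, closing a cube once its relaxation reaches $\widehat{\mathbb S}$. In each cube still open at level $J$, branch on indicators that are not yet implied. This produces $O(L^p)$ leaves per cube, and the relaxation is exact on each.

Consider a cube with side $r\ge L/T$ and center $\bar\gamma$. Its MIQP relaxation is at least the minimum over $\mathcal A$ of the losses of noncrossing observations. Each omitted loss is at most $C(1+\varepsilon_t^2)$. Its MILP relaxation at $\hat\alpha$ is at least $\mathbb S(\hat\alpha,\bar\gamma)$ minus the sum of $|l_t^1-l_t^0|$ over crossing observations. Each such term is at most $C|\hat\delta|(1+\varepsilon_t^2)$, and $|\hat\delta|\le C\sqrt{\nu/T}$. By Lemma A.1(ii), an open cube therefore satisfies

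$$
\mathbb S(\bar\gamma)-\widehat{\mathbb S}\le C\vartheta Tr. \tag{C.2}
$$

First suppose $T|\delta_0|^2\ge C_2L$ for a large constant $C_2$. Lemma A.2 then gives $|\hat\delta|\ge c\sqrt{\nu/T}$, which also proves the first assertion of (ii).

If $\vartheta Tr\ge\Delta$, then (C.2), Lemma A.2 and (A.5) give $|\bar\gamma-\gamma_0|\le CQr$. At most $CQ^p$ cubes of side $r$ are open.

If $\vartheta Tr<\Delta$, then (B.1) gives $G(\hat\gamma)-G(\bar\gamma)\le C\vartheta Tr/\sqrt\nu$. By Proposition 4.1, the open centers lie in $L^{3/2}$ cubes of side at most

$$
C\big(L\vartheta^2T^2r^2/\nu+L^2/T\big)\le CL^2Q\,r .
$$

Thus at most $CL^{2p+3/2}Q^p$ cubes of side $r$ are open.

The remaining case, $T|\delta_0|^2<C_2L$, is needed only for (i). There the total number of cubes at any level is at most $C(T/L)^p\le CQ_1^p$.

Summing over $O(\log T)$ levels and including the final $O(L^p)$ leaves per cube gives at most $CL^{3p+3}Q^p$ leaves. ∎

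## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71.

Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing* 35.

Calvin, J. M., Hefter, M. and Herzwurm, A. (2017). Adaptive approximation of the minimum of Brownian motion. *Journal of Complexity* 39.

Dey, S. S., Dubey, Y. and Molinaro, M. (2023). Lower bounds on the size of general branch-and-bound trees. *Mathematical Programming* 198.

Du, K. and Kearfott, R. B. (1994). The cluster problem in multivariate global optimization. *Journal of Global Optimization* 5.

Florios, K. and Skouras, S. (2008). Exact computation of max weighted score estimators. *Journal of Econometrics* 146.

Grill, J.-B., Valko, M. and Munos, R. (2018). Optimistic optimization of a Brownian. *Advances in Neural Information Processing Systems* 31.

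Jeroslow, R. G. (1974). Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming* 6.

Johnson, D. S. and Preparata, F. P. (1978). The densest hemisphere problem. *Theoretical Computer Science* 6.

Lauer, F. (2018). Global optimization for low-dimensional switching linear regression and bounded-error estimation. *Automatica* 89. arXiv:1707.05533.

Lee, S., Liao, Y., Seo, M. H. and Shin, Y. (2021). Factor-driven two-regime regression. *Annals of Statistics* 49. arXiv:1810.11109.

Matheny, M. and Phillips, J. M. (2021). Approximate maximum halfspace discrepancy. *International Symposium on Algorithms and Computation*.

Molchan, G. M. (1999). Maximum of a fractional Brownian motion: probabilities of small values. *Communications in Mathematical Physics* 205.

Mulmuley, K., Vazirani, U. V. and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica* 7.

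Xu, T., Fattahi, S., Gómez, A. and Küçükyavuz, S. (2026). Coordinate optimality reformulation for mixed-integer convex programs with indicators. arXiv:2608.01385.

Yan, H. and Chen, S. X. (2024). Statistical inference for four-regime segmented regression models. arXiv:2410.04384.
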